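\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rem}[thrm]{Remark}
\newcommand{\wmax}{w^{\max}}
\newcommand{\wmin}{w^{\min}}
\newcommand{\ws}{w^{\mathrm s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}

\title{\LARGE\bf Near-linear time or NP-hard: a dichotomy for time- and energy-optimal speed planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study speed planning on a fixed path, with travel time and energy as objectives and with general speed-dependent bounds on traction and braking. The problem is non-convex, and the known convex reformulations cover particular bounds under conditions on the data. We prove a dichotomy. Fix a vehicle, together with its ranges of speeds and slopes. If the Pareto front is convex on every road, then both the weighted problem and the minimum-energy problem with a deadline can be solved globally, within $\eps$, by $O(n\,\mathrm{polylog}(n/\eps))$ operations on real numbers, where $n$ is the number of discretization points. If the front is non-convex on even one road, then the deadline problem for that vehicle is NP-hard. We then classify the usual traction curves. A vehicle limited by friction and power is on the easy side whenever it can sustain its critical speed. A convex corner in the traction curve, as produced by a gear change, puts a vehicle on the hard side. When low speeds and stalling slopes are admitted, every traction curve which is not concave in the kinetic energy is on the hard side.
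\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper asks which vehicles admit efficient, globally optimal planning of speed with respect to travel time and energy. We use the discretized model of Consolini, Laurini and Locatelli~\cite{CLL}, with general force bounds. The path is sampled at $n\ge2$ points with spacing $h$, and we write:
\begin{itemize}
\item $w_i$ for half the squared speed at point $i$ (called \emph{speed} for short), and $\tau(w)=1/\sqrt{2w}$;
\item $\gamma$ for the normalized drag coefficient, and $\kappa=1-h\gamma$;
\item $\rho_i=g(\sin\alpha_i+c\cos\alpha_i)$ for the resistance due to the road angle $\alpha_i$ and to rolling (called \emph{slope});
\item $\beta(w,\rho)$ and $b(w,\rho)$ for the largest traction and braking forces per unit mass;
\item $\eta\in[0,1]$ for the recovered fraction of braking energy, and $\chi(u)=\max\{\eta u,u\}$.
\end{itemize}
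One step of coasting, full traction or full braking takes speed $w$, respectively, to
\[
C_\rho(w)=\kappa w-h\rho,\qquad U_\rho(w)=C_\rho(w)+h\beta(w,\rho),\qquad B_\rho(w)=C_\rho(w)-hb(w,\rho).
\]
We abbreviate $C_{\rho_i},U_{\rho_i},B_{\rho_i}$ to $C_i,U_i,B_i$. The set $X$ of feasible profiles is given by
\begin{equation}
\label{eq:X}
B_i(w_i)\le w_{i+1}\le U_i(w_i)\quad(i<n),\qquad \wmin_i\le w_i\le\wmax_i\quad(i\le n).
\end{equation}
Travel time and energy per unit mass are
\[
T(w)=h\sum_{i=1}^n\tau(w_i),\qquad E(w)=\sum_{i=1}^{n-1}\chi\bigl(w_{i+1}-C_i(w_i)\bigr).
\]
The \emph{weighted problem} at \emph{price} $\nu>0$ and the \emph{deadline problem} are
\[
\min_{w\in X}F_\nu(w),\quad F_\nu=E+\nu T,\qquad\text{and}\qquad \cE(t)=\min\{E(w)\mid w\in X,\ T(w)\le t\}.
\]
The function $\cE$, defined for $t\ge T_{\min}=\min_XT$, describes the Pareto front. Up to constants, the problem of~\cite{CLL} with mass $M$ and weight $\lambda$ is the weighted problem with $\nu=1/(\lambda M)$ and
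\begin{equation}
\label{eq:cll}
\beta=\min\left\{g\mu\cos\alpha,\ \frac{P_{\max}}{M}\tau(w)\right\},\qquad b=g\mu\cos\alpha,
\end{equation}
where $\mu$ is the friction coefficient and $P_{\max}$ the maximum power. The speed at which the two terms of the minimum agree is the \emph{critical speed}.

A \emph{vehicle} consists of $h,\gamma,\eta,\beta,b$, an open interval $I=(\underline w,\bar w)\subset(0,\infty)$ of speeds, and an open interval $S$ of slopes, both bounded. A \emph{road} consists of $n$, slopes $\rho_i\in S$, and limits $\wmin_i\le\wmax_i$ in $I$, with equality for $i=1,n$. Thus the initial and final speeds are prescribed. We consider only roads with $X\ne\varnothing$. The vehicle is fixed, the road is the input, and constants in $O(\cdot)$ depend only on the vehicle. The following assumption is in force throughout.

\begin{assumption}
\label{ass:1}
We have $0<\kappa<1$ and $S\supset[-\gamma\bar w,0]$. The functions $\beta,b$ are positive, Lipschitz and semi-algebraic on the closure of $I\times S$, and the vehicle is described by real algebraic numbers. For some $\sigma>0$, all difference quotients of the maps $U_\rho$ and $B_\rho$ lie in $[\sigma,1]$.
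\end{assumption}

For example, let $b$ be constant and let $\beta$ be positive, non-increasing, Lipschitz in $w$ and piecewise rational in $\sqrt{2w}$. Then the condition on difference quotients holds for all small $h$. For~\eqref{eq:cll}, it is the strict form of the step-size assumption of~\cite{CLL}. We extend $\beta,b$ constantly in $w$ outside $I$, so that $U_\rho,B_\rho$ are increasing bijections of $\mathbb R$.

We call a vehicle \emph{tame} if $\cE$ is convex on every road, and \emph{wild} otherwise.

\begin{rem}
Suppose that a convex program, jointly convex in its variables and in $t$, has value $\cE(t)$ for all $t$. Then $\cE$ is convex. So tameness is necessary for such a reformulation to exist on all roads. We will show that it is sufficient for fast global optimization, with no reformulation at hand.
\end{rem}

\subsection{Literature Review}
\subsubsection{Convex reformulations}
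Minimum-time planning under speed and acceleration bounds can be solved in linear time~\cite{CLMP}. For the weighted problem with force and power bounds and free final speed, Ardizzoni et al.~\cite{ACLL} prove that a second-order cone relaxation is exact under conditions on the data. The closest work to ours is~\cite{CLL}. It proves that $X$ is a lattice, and that the constraints can be replaced by the box between its least and greatest elements. Its main hypothesis is that the vehicle can accelerate at a reference speed which depends on $\lambda$. It also gives an $O(n^2)$ algorithm whose accuracy is tied to $h$, and it closes by asking about more general force bounds. An exactness statement for a differently discretized train model with fixed journey time appears in~\cite{LFW}.

\subsubsection{Optimal train control}
The deadline problem is the discrete form of the classical problem of energy-efficient train control. The continuous problem has been analysed through the maximum principle, including the question of uniqueness, in~\cite{Khm,AHPVZ}. On level track, the cost--time curve is convex~\cite{AHP}. The recursion in Section~\ref{sec:alg} is a discrete form of the adjoint equation of that theory, whose thresholds separate power, coasting and braking. We are not aware of an earlier hardness result for a single vehicle with a single deadline.

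\subsubsection{Submodular optimization}
Our exchange arguments follow Topkis~\cite{Topkis}. General continuous submodular functions can be minimized in time polynomial in $1/\eps$~\cite{Bach,ALS}. Much faster methods exist for convex problems of total variation type~\cite{Hoch,KPR}, a class which contains the box relaxation of~\cite{CLL} after an affine change of variables. Here we obtain near-linear time, with polylogarithmic dependence on $1/\eps$, in the presence of active non-convex constraints.

\subsection{Statement of contribution}
By an \emph{operation} we mean an arithmetic operation or a comparison on real numbers, or an evaluation of $\tau,U_\rho,B_\rho$, their inverses or their right derivatives. Let $w_*=\min_i\wmin_i$, let $0<\eps<1$, and set
\[
L=\log\left(n+1/\eps+1/w_*+\nu+1/\nu\right),
\]
where the terms in $\nu$ are omitted for the deadline problem.

\begin{thrm}
\label{thm:main}
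Fix a vehicle.
\begin{itemize}
\item[(a)] If it is tame, then on every road we can compute $w\in X$ with $F_\nu(w)\le\min_XF_\nu+\eps$ in $O(nL^2\log n)$ operations. For every $t\ge T_{\min}$, we can compute $w\in X$ with $T(w)\le t+\eps$ and $E(w)\le\cE(t)+\eps$ in $O(nL^3\log n)$ operations.
\item[(b)] If it is wild, then the deadline problem is NP-hard. More precisely, given a road with rational data and rationals $t,e,\eps$, it is NP-hard to distinguish the case where some $w\in X$ has $T(w)\le t$ and $E(w)\le e$ from the case where no $w\in X$ has $T(w)\le t+\eps$ and $E(w)\le e+\eps$.
\end{itemize}
\end{thrm}

For braking bounds which do not depend on the speed, we also prove the following.
\begin{itemize}
\item A vehicle with bounds~\eqref{eq:cll} is tame if it can sustain its critical speed on all admitted slopes. This condition does not involve $\lambda$. The car studied in~\cite{CLL} is tame for grades up to $69\%$, and it is wild once grades above $69.3\%$ are admitted.
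\item For every traction curve, the weighted problem is solvable in near-linear time at all prices whose reference speed lies below a speed sustainable on all admitted slopes. So the main hypothesis of~\cite{CLL} gives tractability for general traction bounds.
\item Without a restriction on slopes, there is no hidden convexity. If arbitrarily low speeds and a stalling slope are admitted, then a traction curve $\beta(w)$ is tame if and only if it is concave, that is, if and only if the constraints~\eqref{eq:X} are already convex.
\item A convex corner of $\beta$ makes the vehicle wild as soon as some admitted slope balances full traction at that speed, however narrow $I$ is.
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec:lattice} studies the value functions. Section~\ref{sec:char} characterizes tameness through them. Sections~\ref{sec:alg} and~\ref{sec:hard} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:class} classifies traction curves, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:app} shows that, for wide enough slope ranges, hardness does not require minimum speeds.

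\section{Lattice structure and value functions}
\label{sec:lattice}
We use the following facts of real algebraic geometry~\cite{BCR}.
\begin{itemize}
\item Sets defined by first-order formulas are semi-algebraic. A non-empty set defined with algebraic coefficients contains a point with algebraic coordinates.
\item A semi-algebraic function of one variable is $C^2$, and constant or strictly monotone, on each of finitely many open intervals covering all but finitely many points of its domain.
\item (\L ojasiewicz inequality.) If $D,\Delta\ge0$ are continuous semi-algebraic functions on a compact set and $D$ vanishes wherever $\Delta$ does, then $D=O(\Delta^{1/k})$ for some integer $k\ge1$.
\end{itemize}

Fix a road and a price. Let $\wedge,\vee$ be the component-wise minimum and maximum. Since $B_i,U_i$ are increasing, $X$ is closed under $\wedge$ and $\vee$, as in~\cite{CLL}. Since $\chi$ is convex and $\kappa>0$,
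\begin{equation}
\label{eq:sub}
F_\nu(w\wedge\tilde w)+F_\nu(w\vee\tilde w)\le F_\nu(w)+F_\nu(\tilde w).
\end{equation}
The same holds for \emph{heads} $(w_1,\dots,w_i)$ and \emph{tails} $(w_i,\dots,w_n)$, for which we keep only the constraints and the terms of $F_\nu$ that involve no other variables.

Let $V_i(x)$, $W_i(x)$ and $J_i(x)$ be the least cost of a feasible head, tail and full profile with $w_i=x$, respectively. Set
\begin{align}
\hat V_{i+1}(\tilde x)&=\min_x\{V_i(x)+\chi(\tilde x-C_i(x))\mid B_i(x)\le\tilde x\le U_i(x)\},\label{eq:V}\\
\hat W_i(x)&=\min_{\tilde x}\{W_{i+1}(\tilde x)+\chi(\tilde x-C_i(x))\mid B_i(x)\le\tilde x\le U_i(x)\}.\label{eq:W}
\end{align}
On $[\wmin_i,\wmax_i]$ we have $V_i=\hat V_i+h\nu\tau$, $W_i=\hat W_i+h\nu\tau$ and $J_i=V_i+\hat W_i$. By induction, these functions are Lipschitz and semi-algebraic on their domains. The domains are compact intervals, computable by one forward and one backward pass.

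A prime denotes the right derivative. For a value function $Y$ with domain $[y,z]$, we put $Y'(x)=-\infty$ for $x<y$ and $Y'(x)=+\infty$ for $x\ge z$. An \emph{up-set} is a subset of $\mathbb R$ which contains, with each element, all larger numbers. As $Y'$ is right-continuous, an up-set of the form $\{Y'\ge a\}$ equals $[x,\infty)$ for some $x\in[y,z]$. In that case $Y(x)-ax$ is quasi-convex.

In the next two lemmas, $Y_\nu$ is one of $V_i,W_i,J_i$, with the price displayed.

\begin{lem}
\label{lem:price}
If $\tilde\nu<\nu$, then $Y'_{\tilde\nu}(x)\ge Y'_\nu(x)+(\nu-\tilde\nu)h|\tau'(x)|$ for $x\in[y,z)$.
\end{lem}
\begin{proof}
Let $x<\tilde x\le z$. Let $w$ attain $Y_\nu(x)$ and let $\tilde w$ attain $Y_{\tilde\nu}(\tilde x)$. By~\eqref{eq:sub} at price $\tilde\nu$,
\begin{align*}
Y_{\tilde\nu}(x)+Y_\nu(\tilde x)&\le F_{\tilde\nu}(w\wedge\tilde w)+F_\nu(w\vee\tilde w)\\
&\le Y_{\tilde\nu}(\tilde x)+Y_\nu(x)+(\nu-\tilde\nu)\bigl(T(w\vee\tilde w)-T(w)\bigr).
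\end{align*}
Moreover, $T(w\vee\tilde w)-T(w)\le h(\tau(\tilde x)-\tau(x))$. Divide by $\tilde x-x$ and let $\tilde x\downarrow x$.
\end{proof}

A \emph{peak} of a function is a strict local maximum in the interior of its domain.

\begin{lem}
\label{lem:peak}
If $\{Y'_\nu\ge a\}$ is not an up-set, then $Y_{\tilde\nu}(x)-ax$ has a peak for prices $\tilde\nu$ arbitrarily close to $\nu$.
\end{lem}
\begin{proof}
Let $Z_\nu(x)=Y_\nu(x)-ax$. There are $x_1<x_2<x_3$ in the domain with $Z'_\nu(x_1)\ge0$ and $Z_\nu(x_3)<Z_\nu(x_2)$. For $\tilde\nu$ slightly below $\nu$, the second inequality persists, and $Z'_{\tilde\nu}(x_1)>0$ by Lemma~\ref{lem:price}. By the same lemma, $Z_{\tilde\nu}$ is constant on a given interval with rational ends for at most one $\tilde\nu$. Excluding countably many prices, $Z_{\tilde\nu}$ is thus piecewise strictly monotone. Its first turning point after $x_1$ is a peak.
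\end{proof}

\section{A necessary and sufficient condition for convex Pareto fronts}
\label{sec:char}
\begin{prop}
\label{prop:equiv}
Let $N\subset(0,\infty)$ be an open interval. The following statements, each required for all roads, all indices and all $\nu\in N$, are equivalent:
\begin{itemize}
\item[(i)] the set of minimizers of $F_\nu$ on $X$ is connected;
\item[(ii)] $J_i$ has no peak;
\item[(iii)] $\{J_i'\ge0\}$, $\{V_i'\ge\kappa p\}$ and $\{W_i'\ge-p\}$ are up-sets for $p\in\{\eta,1\}$;
\item[(iv)] $\{V_i'\ge\kappa p\}$ is an up-set for $p\in\{\eta,1\}$.
\end{itemize}
\end{prop}
\begin{proof}
(i)$\Rightarrow$(ii). Near a peak there are $\theta^-<\theta^+$ with $J_i(\theta^-)=J_i(\theta^+)$ and $J_i$ larger in between. If we use them as the limits at point $i$, the set of minimizers is disconnected.

(ii)$\Rightarrow$(iii). By Lemma~\ref{lem:peak}, it suffices to exclude peaks of $V_i(x)-\kappa px$ and $W_i(x)+px$ at prices in $N$. Suppose that the first function has a peak at $\theta$. Cut the road at $i$ and append one step, with final speed $\theta$ and slope $\rho$. Take $\rho$ slightly above $-\gamma\theta$ if $p=1$, and slightly below otherwise. For $w_i=x$ near $\theta$, the new step is feasible and costs $p(\theta-\kappa x+h\rho)$. Hence $J_i$ has a peak on the new road, contrary to (ii). For $W_i$, keep the part of the road from $i$ onward and prepend such a step, with initial speed $\theta$.

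(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). The objective in~\eqref{eq:V} is the maximum of the two quasi-convex functions $V_i(x)+p(\tilde x-C_i(x))$, $p\in\{\eta,1\}$. So its minimizers form an interval. Let $O_i$ be the compact set of tails $(w_i,\dots,w_n)$ of minimizers of $F_\nu$. The projection of $O_i$ onto $O_{i+1}$ has these intervals as fibres. Since $O_n$ is a point, all $O_i$ are connected by downward induction.
\end{proof}

When these statements hold, we say that the vehicle is \emph{regular on $N$}. When they fail, the vehicle can be forced to make a binary choice with an adjustable effect on travel time. A \emph{switch} is a price $\nu$ and a family of roads $G_s$, $s\in[s_0,s_1]$, with a common number of points and rational $0<s_0<s_1$, such that:
\begin{itemize}
\item $F_\nu$ has exactly two minimizers $a^-(s),a^+(s)$ on $G_s$, and $T(a^-(s))-T(a^+(s))=s$;
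\item $\nu$ is algebraic, and the data of $G_s$ and $a^\pm(s)$ are continuous semi-algebraic functions of $s$ with algebraic coefficients.
\end{itemize}

\begin{lem}
\label{lem:switch}
A vehicle which is not regular on $(0,\infty)$ has a switch.
\end{lem}
\begin{proof}
Some $J_m$ has a peak. For fixed $n$ and $m$ this is a first-order condition, so we may take the road and the price algebraic. For each level $\ell$ slightly below the peak value, let $\theta^-<\theta^+$ be the nearest points on the two sides of the peak where $J_m=\ell$. As $\ell$ increases, $\theta^-$ strictly increases and $\theta^+$ strictly decreases.

Let $O(\theta)$ be the set of profiles attaining $J_m(\theta)$. If $\theta\le\tilde\theta$, $w\in O(\theta)$ and $\tilde w\in O(\tilde\theta)$, then~\eqref{eq:sub} gives $w\wedge\tilde w\in O(\theta)$ and $w\vee\tilde w\in O(\tilde\theta)$. So $O(\theta)$ has a least element $l(\theta)$ and a greatest element $u(\theta)$, both non-decreasing in $\theta$. Put
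\[
a^-=u(\theta^-),\qquad a^+=u(\theta^-)\vee l(\theta^+)\in O(\theta^+),
\]
and replace the limits of the road by $a^-\le w\le a^+$. A minimizer on the new road has cost $\ell$, so it belongs to $O(\theta^-)$ or to $O(\theta^+)$. It equals $a^-$ in the first case and $a^+$ in the second. Finally,
\[
s=T(a^-)-T(a^+)=h\sum_i\max\{0,\ \tau(u_i(\theta^-))-\tau(l_i(\theta^+))\}
\]
is positive and strictly decreasing in $\ell$, because no term increases and the $m$-th term strictly decreases. All these quantities are semi-algebraic in $\ell$, hence continuous on a subinterval. There we take $s$ as the parameter.
\end{proof}

\begin{thrm}
\label{thm:char}
A vehicle is tame if and only if it is regular on $(0,\infty)$. It is wild if and only if it has a switch.
\end{thrm}
\begin{proof}
Suppose that the vehicle is regular on $(0,\infty)$, and fix a road. The pairs $(\nu,w)$ with $w$ minimizing $F_\nu$ form a closed subset of $(0,\infty)\times X$. This set has connected fibres over $\nu$, and $X$ is compact, so it is connected. Its image under $T$ is therefore an interval $\Theta$. Letting $\nu\to\infty$ gives $\inf\Theta=T_{\min}$. At each $t\in\Theta$, the function $\cE$ has a supporting line of slope $-\nu$. Letting $\nu\to0$ gives $\cE(t)=\min_XE$ for $t\ge\sup\Theta$. Thus $\cE$ has a supporting line at every $t>T_{\min}$, and it is convex.

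Suppose that there is a switch. On $G_s$, the function $\cE(t)+\nu t$ attains its minimum at exactly two points, $T(a^-)$ and $T(a^+)$. So $\cE$ is not convex. Together with Lemma~\ref{lem:switch}, these two implications prove both statements.
\end{proof}

\section{A near-linear time algorithm}
\label{sec:alg}
In this section the vehicle is regular on $N$ and $\nu\in N$. In the definition of $L$, we replace $1/\nu$ by the reciprocal of the distance from $\nu$ to the boundary of $N$. This changes nothing if $N=(0,\infty)$.

\subsection{Querying derivatives}
The value functions need not be convex, and we never construct them. Condition (iii) is enough to compare their derivatives with a given number by following one trajectory. Define
\[
\Lambda_i(x,p)=\begin{cases}
\kappa\eta-(\eta-p)B_i'(x)&p\le\eta,\\
\kappa p&\eta\le p\le1,\\
\kappa+(p-1)U_i'(x)&p\ge1.
\end{cases}
\]
For fixed $x$, this is an increasing bijection in $p$.

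\begin{lem}
\label{lem:step}
(a) If $\{V_i'\ge\kappa\eta\}=[x^-,\infty)$ and $\{V_i'\ge\kappa\}=[x^+,\infty)$, then
\[
\hat V'_{i+1}(\tilde x)\ge p\iff V_i'(x)\ge\Lambda_i(x,p),\qquad\text{where } x=\begin{cases}B_i^{-1}(\tilde x)&p\le\eta,\\C_i^{-1}(\tilde x)&\eta<p\le1,\\U_i^{-1}(\tilde x)&p>1.\end{cases}
\]
(b) If $\{W_{i+1}'\ge-1\}=[\tilde x^-,\infty)$ and $\{W_{i+1}'\ge-\eta\}=[\tilde x^+,\infty)$, then
\[
\hat W_i'(x)\ge-\Lambda_i(x,p)\iff W'_{i+1}(\tilde x)\ge-p,\qquad\text{where }\tilde x=\begin{cases}B_i(x)&p<\eta,\\C_i(x)&\eta\le p<1,\\U_i(x)&p\ge1.\end{cases}
\]
\end{lem}
\begin{proof}
We drop the indices.

(a) The objective in~\eqref{eq:V} has derivative $V'-\kappa$ to the left of $C^{-1}(\tilde x)$ and $V'-\kappa\eta$ from there on. So it is non-increasing up to the projection of $C^{-1}(\tilde x)$ onto $[x^-,x^+]$, and non-decreasing afterwards. Projecting this point onto $[U^{-1}(\tilde x),B^{-1}(\tilde x)]$ gives a constrained minimizer $x^\circ$. Differentiating, we find the following values of $\pi=\hat V'(\tilde x)$:
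\begin{equation}
\label{eq:table}
\begin{array}{|l|l|l|}
\hline
\text{Range}&x^\circ&\text{Derivative}\\ \hline\hline
\tilde x<B(x^-)&B^{-1}(\tilde x)&\Lambda(x^\circ,\pi)=V'(x^\circ),\quad\pi<\eta\\ \hline
B(x^-)\le\tilde x<C(x^-)&x^-&\pi=\eta\\ \hline
C(x^-)\le\tilde x<C(x^+)&C^{-1}(\tilde x)&\Lambda(x^\circ,\pi)=V'(x^\circ),\quad\eta\le\pi<1\\ \hline
C(x^+)\le\tilde x<U(x^+)&x^+&\pi=1\\ \hline
U(x^+)\le\tilde x&U^{-1}(\tilde x)&\Lambda(x^\circ,\pi)=V'(x^\circ),\quad\pi\ge1\\ \hline
\end{array}
\end{equation}
The first and last rows include the infinite values. Consider row 1, 3 or 5, according to whether $p\le\eta$, $\eta<p\le1$ or $p>1$. In that row $x=x^\circ$, and the two inequalities are equivalent. In the earlier rows both are false, and in the later rows both are true.

(b) In the same way, a minimizer in~\eqref{eq:W} is obtained by projecting $C(x)$ first onto $[\tilde x^-,\tilde x^+]$ and then onto $[B(x),U(x)]$. Thus $\hat W'(x)=-\Lambda(x,\pi)$, where
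\[
\pi=\begin{cases}
-W'(U(x))>1&\text{if }U(x)<\tilde x^-,\\
1&\text{if }C(x)<\tilde x^-\le U(x),\\
-W'(C(x))\in(\eta,1]&\text{if }\tilde x^-\le C(x)<\tilde x^+,\\
\eta&\text{if }B(x)<\tilde x^+\le C(x),\\
-W'(B(x))\le\eta&\text{if }\tilde x^+\le B(x).
\end{cases}
\]
Consider row 1, 3 or 5, according to whether $p\ge1$, $\eta\le p<1$ or $p<\eta$, and conclude as in (a).
\end{proof}

\begin{lem}
\label{lem:query}
Given $m,x,a$, each of the inequalities $V_m'(x)\ge a$ and $W_m'(x)\ge a$ can be decided in $O(n)$ operations. The same holds for $\hat V_m$ and $\hat W_m$.
\end{lem}
\begin{proof}
The inequality $V'_m(x)\ge a$ is true if $x\ge\wmax_m$ and false if $x<\wmin_m$. Otherwise it is equivalent to $\hat V_m'(x)\ge a-h\nu\tau'(x)$. Lemma~\ref{lem:step}(a) turns this into one inequality for $V'_{m-1}$. The recursion ends at the latest at index 1, where the two limits coincide. For $W_m$, use part (b) and move forward.
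\end{proof}

Since $U_i',B_i'\le1$, we have $|\Lambda_i(x,p)|\le|p|+1$. By induction on the formula for $\hat W_i'$, the number
\[
K=2n\bigl(1+h\nu|\tau'(w_*)|\bigr)
\]
is a Lipschitz constant for all $W_i$ and $\hat W_i$. We also set $\bar T=nh\tau(w_*)\ge\max_XT$.

\subsection{The weighted problem}
Algorithm~\ref{alg:pin} chooses the speed at one point. Two issues need care. A small derivative does not in general imply near-optimality for a quasi-convex function, and $V'_m$ may be exponentially large. We handle the first by perturbing the price, and the second by the choice in the last line.

\begin{algorithm}
\caption{\label{alg:pin}Choice of the speed at an interior point $m$, with tolerance $\xi$}
\begin{algorithmic}[1]
\State Let $[\theta_1,\theta_2]$ be the domain of $J_m$
\While{$\theta_2-\theta_1>\xi$}
\State Set $x=(\theta_1+\theta_2)/2$
\State By bisection on $[-K,K]$, find $A$ with $|A-\hat W'_m(x)|\le\xi$
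\State If $V'_m(x)\ge-A$, set $\theta_2=x$; otherwise set $\theta_1=x$
\EndWhile
\State If $\hat V_m'(\theta_1)\ge\eta$, return $\theta_1$; otherwise return $\theta_2$
\end{algorithmic}
\end{algorithm}

\begin{lem}
\label{lem:pin}
Let $\xi<h\min\beta$ and $\zeta=2\xi/(h|\tau'(\bar w)|)$, and suppose that $\nu\pm\zeta\in N$. Then Algorithm~\ref{alg:pin} returns $\theta$ with $J_m(\theta)\le\min J_m+2\zeta\bar T+2K\xi$.
\end{lem}
\begin{proof}
At termination, either $\theta_1$ is the left end of the domain or $J_m'(\theta_1)\le\xi$. In the latter case, Lemma~\ref{lem:price} gives $J'_m(\theta_1)<0$ at price $\nu+\zeta$. By (iii), at that price $J_m$ is decreasing to the left of $\theta_1$. Similarly, at price $\nu-\zeta$ it is non-decreasing to the right of $\theta_2$. Changing the price by $\zeta$ changes $J_m$ by at most $\zeta\bar T$. Hence, at price $\nu$,
\[
\min_{[\theta_1,\theta_2]}J_m\le\min J_m+2\zeta\bar T.
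\]
Now use~\eqref{eq:table} at step $m-1$, together with $J_m=\hat V_m+W_m$. If $\hat V'_m(\theta_1)\ge\eta$, then $\hat V'_m\ge\eta$ on $[\theta_1,\theta_2)$, so $J'_m\ge-K$ there. Otherwise $\theta_2<B(x^-)+\xi<U(x^+)$. Then $\hat V_m'\le1$ on $[\theta_1,\theta_2)$, so $J_m'\le2K$ there. In both cases, the value at the returned point is within $2K\xi$ of the minimum over $[\theta_1,\theta_2]$.
\end{proof}

We call $F_\nu(w)-\min_XF_\nu$ the \emph{excess} of $w\in X$.

\begin{prop}
\label{prop:weighted}
If the vehicle is regular on $N$ and $\nu\in N$, then a feasible profile with excess at most $\eps$ can be computed in $O(nL^2\log n)$ operations.
\end{prop}
\begin{proof}
Choose $\xi$, with $\log(1/\xi)=O(L)$, so that Lemma~\ref{lem:pin} applies with error at most $\eps/n$. Run Algorithm~\ref{alg:pin} at the middle point. This takes $O(nL^2)$ operations by Lemma~\ref{lem:query}. Fixing $w_m=\theta$ splits the road into two independent feasible roads of half the length, on which we recurse. There are $O(\log n)$ levels, each of total cost $O(nL^2)$, and fewer than $n$ errors are added.
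\end{proof}

\subsection{The deadline problem}
Bisection on the price is not sufficient, since the front may contain straight segments. We also need to interpolate between two nearly optimal profiles, although $X$ is not convex.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The vehicle is regular on $(0,\infty)$ by Theorem~\ref{thm:char}, so Proposition~\ref{prop:weighted} gives the first statement.

For the second, observe that a profile $w$ with excess at most $\eps$ satisfies $E(w)+\nu T(w)\le\cE(t)+\nu t+\eps$. It is therefore a valid output if $t\le T(w)\le t+\eps$. All weighted problems below are solved with a sufficiently small accuracy $\xi$, with $\log(1/\xi)=O(L)$.

\emph{Finding the price.} Let $\bar E=O(n)$ bound $|E|$ on $X$. At price $\min\{1,\eps/(2\bar T)\}$, the computed profile has $E\le\min_XE+\eps$, and we return it if $T\le t$. At price $(2\bar E+1)/\eps$, it has $T\le T_{\min}+\eps$, and we return it if $T\ge t$. Otherwise, $O(L)$ bisection steps give a price $\nu$ and two profiles with excess $O(\xi)$ at that price, one with $T>t$ and one with $T\le t$. By~\eqref{eq:sub}, their component-wise minimum $a^-$ and maximum $a^+$ also have excess $O(\xi)$, and
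\begin{equation}
\label{eq:inv}
a^-\le a^+,\qquad T(a^-)>t\ge T(a^+).
\end{equation}
Any feasible profile between $a^-$ and $a^+$ can replace one of them so that~\eqref{eq:inv} is preserved.

\emph{Halving one gap.} On the road with limits $a^-\le w\le a^+$, the function $J_m$ is quasi-convex. Its value at $(a^-_m+a^+_m)/2$ is thus at most $\max\{F_\nu(a^-),F_\nu(a^+)\}$. Solving with $w_m$ fixed at this midpoint halves $a^+_m-a^-_m$ and increases the larger excess by at most $\xi$. Only the stretch of road on which $a^-$ and $a^+$ differ has to be processed.

\emph{Halving the stretch.} Let $m,m+1$ be in the middle of this stretch. With $O(L)$ halvings, reduce the gaps at both points below $\xi$. Consider the two profiles
\[
(a^-_1,\dots,a^-_m,a^+_{m+1},\dots,a^+_n),\qquad(a^+_1,\dots,a^+_m,a^-_{m+1},\dots,a^-_n).
\]
The first is infeasible only if $a^+_{m+1}>U_m(a^-_m)$, and the second only if $a^-_{m+1}<B_m(a^+_m)$. Together these would give $U_m(a_m^-)-B_m(a^-_m)<2\xi$, which is false for small $\xi$. So one of them is feasible.

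Suppose that $a^\pm$ have excess at most $e$. Their tails from $m$ cost between $W_m(a^\pm_m)$ and $W_m(a^\pm_m)+e$, so the two costs differ by at most $e+K\xi$. The feasible profile just found thus has excess at most $2e+O(K\xi)$. Using it to replace $a^-$ or $a^+$ halves the stretch.

After $\lceil\log_2n\rceil$ rounds, $a^-$ and $a^+$ differ in at most one coordinate, and we reduce that gap below $\xi$. Then $a^-$ has excess $O(n(L+K)\xi)\le\eps$, and $t<T(a^-)\le t+h|\tau'(w_*)|\xi\le t+\eps$. Each round solves $O(L)$ weighted problems, and their lengths decrease geometrically from round to round. The total is $O(nL^3\log n)$ operations.
\end{proof}

\section{NP-hardness for wild vehicles}
\label{sec:hard}
We reduce from \textsc{Partition} with equal cardinalities, which is NP-complete~\cite[problem SP12]{GJ}. Given positive integers $d_1,\dots,d_r$, it asks for signs $\epsilon_j=\pm1$ with $\sum_j\epsilon_j=\sum_j\epsilon_jd_j=0$.

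Fix a switch. Put
\[
\delta=\frac{\min\{s_0,s_1-s_0\}}{1+\sum_jd_j},\qquad s^{(j)}=s_0+\delta d_j.
\]
Then $\sum_j\epsilon_js^{(j)}=0$ if the signs solve the instance, and $|\sum_j\epsilon_js^{(j)}|\ge\delta$ otherwise.

The \emph{ideal road} consists of $G_{s^{(1)}},\dots,G_{s^{(r)}}$, each followed by a \emph{connector}. A connector has a fixed number of points, at which the two limits coincide. Its speeds pass in arithmetic progression from the final speed of one block to the initial speed of the next, and the step leaving speed $x$ has slope $-\gamma x$. If the number of points is large enough, the forces are small and these steps are feasible. The road ends with a step of zero force at constant speed.

The ideal road has $n=O(r)$ points, and $F_\nu$ has exactly $2^r$ minimizers on it. Their travel times are $t+\frac12\sum_j\epsilon_js^{(j)}$, where $t$ is the average of these times. Let $F^\star$ be the optimal value and $e=F^\star-\nu t$. A solution of the \textsc{Partition} instance gives a minimizer with $T=t$ and $E=e$. As the data may be irrational, we need a robust converse.

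\begin{lem}
\label{lem:robust}
There is $\xi>0$, with $1/\xi$ bounded by a fixed polynomial in $n$ and $1/\delta$, such that the following holds. If a vector $w$ violates each constraint of the ideal road by at most $\xi$, and $T(w)\le t+\xi$, $E(w)\le e+\xi$, then the \textsc{Partition} instance is solvable.
\end{lem}
\begin{proof}
Let $F^\star(s)$ be the optimal value on $G_s$. Let $u$ range over a compact box of positive vectors whose interior contains the feasible sets of all $G_s$. Define $\Delta(s,u)$ as the largest violation of a constraint of $G_s$ by $u$, plus $\max\{0,F_\nu(u)-F^\star(s)\}$. Let $D(s,u)$ be the distance from $u$ to $\{a^-(s),a^+(s)\}$. The \L ojasiewicz inequality gives $D=O(\Delta^{1/k})$, with $k$ depending only on the switch.

Let $u^j$ be the part of $w$ in block $j$, and let $e_j=F_\nu(u^j)-F^\star(s^{(j)})$. If $e_j\le0$, then $\Delta(s^{(j)},u^j)\le\xi$, so $u^j$ is within $O(\xi^{1/k})$ of a minimizer. Hence $e_j\ge-O(\xi^{1/k})$ for every $j$. On the connectors, $w$ is within $\xi$ of the prescribed speeds. Therefore $\sum_je_j\le O(n\xi)$, and each $e_j$ is at most $O(n\xi^{1/k})$. It follows that $D(s^{(j)},u^j)=O(n\xi^{1/k^2})$ for all $j$. So, for some signs,
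\[
T(w)=t+\tfrac12\sum_j\epsilon_js^{(j)}+O(n^2\xi^{1/k^2}).
\]
On the other hand, $T(w)\le t+\xi$, and $\nu T(w)=F_\nu(w)-E(w)\ge\nu t-O(n\xi^{1/k})$. Thus $|\sum_j\epsilon_js^{(j)}|=O(n^2\xi^{1/k^2})$. This is less than $\delta$ for a value of $\xi$ of the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A switch exists by Theorem~\ref{thm:char}. Let $\eps$ be a rational number which is a sufficiently small multiple of $\xi/n^2$. Round the slopes and the two end speeds of the ideal road to rationals within $\eps$. Widen the other limits to rationals by $\Theta(n\eps)$, and increase $t,e$ to rationals $\tilde t,\tilde e$ by $\Theta(n^2\eps)$, with large enough constants. The numbers to be rounded are sums of values of fixed semi-algebraic functions at rational points. So the rounding takes polynomial time, by bisection.

Suppose that the instance is solvable, and let $w$ be an ideal minimizer with $T=t$ and $E=e$. Starting from the rounded initial speed, let $\tilde w_{i+1}$ be the point nearest to $w_{i+1}$ which the force bounds allow from $\tilde w_i$ on the rounded road. The maps $U_\rho,B_\rho$ are $1$-Lipschitz in $w$ and Lipschitz in $\rho$, so $|\tilde w_i-w_i|=O(i\eps)$. The last step has slack on both sides, so it can reach the rounded final speed exactly. We obtain a feasible profile with $T\le\tilde t$ and $E\le\tilde e$. The same construction, applied to any ideal minimizer, shows that the rounded road is always feasible.

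Conversely, a feasible profile of the rounded road with $T\le\tilde t+\eps$ and $E\le\tilde e+\eps$ satisfies the hypotheses of Lemma~\ref{lem:robust}.
\end{proof}

\section{Classification of traction curves}
\label{sec:class}
In this section $b$ does not depend on the speed, so $\Lambda_i(x,p)=\kappa p$ for all $p\le1$. Let
\[
\phi(w)=h\bigl(\gamma w+\nu\tau(w)\bigr).
\]
The minimizer $w^+=\frac12(\nu/\gamma)^{2/3}$ of $\phi$ is the \emph{reference speed}. We call $x$ \emph{sustainable} if $x\notin I$, or if $U_\rho(x)\ge x$ for all $\rho\in S$. Since $U_\rho(x)-x$ is non-increasing, if $x<\bar w$ is sustainable then so is every smaller speed.

\subsection{Tame vehicles}
Let $\Psi_i(x,p)=\Lambda_i(x,p)-h\nu\tau'(x)$.

\begin{lem}
\label{lem:barrier}
Fix a road and a price. Let $\ws\le w^+$ be sustainable, and let $\bar p\in[1,\infty]$. Suppose that, for all $i$ and all real $p\le\bar p$, the function $\Psi_i(\cdot,p)$ is non-increasing and at most $\bar p$ on $I\cap[\ws,\infty)$. Then $\{V_i'\ge\kappa p\}$ is an up-set for all $i$ and all $p\le1$.
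\end{lem}
\begin{proof}
Let $[y_i,z_i]$ be the domain of $V_i$, and put $\Lambda_n=\Lambda_{n-1}$. We prove two statements by induction:
\begin{itemize}
\item $V'_i(x)<\kappa$ for $x<\min\{\ws,z_i\}$;
\item $Z_i(p)=\{x\mid V'_i(x)\ge\Lambda_i(x,p)\}$ is an up-set for every real $p\le\bar p$.
\end{itemize}
Both are clear for $i=1$. Assume them for $i$. Then Lemma~\ref{lem:step}(a) applies, with $x^+\ge\min\{\ws,z_i\}$. It shows that $\{\hat V_{i+1}'\ge p\}$ is an up-set for all $p\le\bar p$. In other words, $H=\min\{\hat V'_{i+1},\bar p\}$ is non-decreasing.

Let $y_{i+1}\le x<\min\{\ws,z_{i+1}\}$. If $x^+=z_i$, then $U_i(x^+)\ge z_{i+1}$. Otherwise $x<\ws\le x^+$, so $\ws\in I$ and $U_i(x^+)\ge\ws$. In both cases $x<U_i(x^+)$, and $\hat V'_{i+1}(x)\le1$ by~\eqref{eq:table}. As $x<w^+$, we get $V'_{i+1}(x)\le1+h\nu\tau'(x)<\kappa$. This is the first statement.

For the second, it suffices to consider $x\in[y_{i+1},z_{i+1})$. Such a point lies in $Z_{i+1}(p)$ if and only if $H(x)\ge\Psi_{i+1}(x,p)$. Indeed, $\Psi_{i+1}\le\bar p$ for $x\ge\ws$, and $H=\hat V'_{i+1}$ for $x<\ws$. If $p\le1$, then $\Psi_{i+1}(\cdot,p)$ is decreasing on all of $I$. If $p>1$, it is non-increasing from $\ws$ onward, and the first statement excludes the points below $\ws$. Hence $Z_{i+1}(p)$ is an up-set.
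\end{proof}

\begin{prop}
\label{prop:tame}
Let $0\le\ws<\bar w$ be sustainable.
\begin{itemize}
\item[(a)] For every $\beta$, the vehicle is regular on the interval of prices for which $w^+<\ws$.
\item[(b)] Suppose that there is $P\ge0$ such that, for each $\rho\in S$, the function $\psi=\beta(\cdot,\rho)-P\tau$ is concave on $I\cap[\ws,\infty)$ and satisfies $\psi'\le\gamma+P(2\bar w)^{-3/2}$ there. Then the vehicle is tame.
\end{itemize}
\end{prop}
\begin{proof}
Whenever $w^+$ is sustainable, Lemma~\ref{lem:barrier} applies with $w^+$ in place of $\ws$ and $\bar p=1$. Indeed, $\Psi_i(x,p)\le\kappa+h\gamma=1$ for $x\ge w^+$ and $p\le1$. This gives condition (iv) at such prices, and proves (a).

For (b), the remaining case is $\ws<w^+<\bar w$. Take $\bar p=1+\nu/P$, which is infinite if $P=0$. For $1\le p\le\bar p$, the function
\[
\Psi_i(x,p)=\kappa p+h(p-1)\psi'(x)-h\bigl(\nu-(p-1)P\bigr)\tau'(x)
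\]
is non-increasing in $x$, and the same is true for $p\le1$. If $P>0$, the inequality $\Psi_i(x,\bar p)\le\bar p$ reads $\psi'(x)\le\gamma+P\gamma/\nu$. It holds because $\gamma/\nu=(2w^+)^{-3/2}>(2\bar w)^{-3/2}$. Since $\Psi_i$ increases with $p$, Lemma~\ref{lem:barrier} applies. Theorem~\ref{thm:char} completes the proof.
\end{proof}

Part (b) covers concave curves, with $P=0$, and constant power, with $\psi=0$. It also covers every non-increasing $C^2$ curve $\beta(w)$ on a narrow enough interval around a positive speed, by choosing $P$ with $P\tau''\ge\beta''$.

\subsection{Wild vehicles}
For slopes $\rho_1,\dots,\rho_k\in S$, consider the full-traction arcs $x_1(\theta)=\theta$, $x_{j+1}(\theta)=U_j(x_j(\theta))$. Let $\Phi_j(\theta)=\sum_{i\le j}\phi(x_i(\theta))$.

\begin{lem}
\label{lem:arc}
Suppose that $x_1(\theta_0),\dots,x_{k+1}(\theta_0)\in I$, that $\Phi_1,\dots,\Phi_{k-1}$ are strictly increasing near $\theta_0$, and that $\Phi_k$ has a peak at $\theta_0$. Then the vehicle has a switch whose interior lower limits are implied by the traction constraints and the final speed.
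\end{lem}
\begin{proof}
The hypotheses are first-order, so we may take the data algebraic. Choose $\theta^-<\theta_0<\theta^+$ close to $\theta_0$, with $\Phi_k(\theta^-)=\Phi_k(\theta^+)$ and $\Phi_k$ larger in between. Build a road with points $0,\dots,k+1$. Its initial speed is $\theta_0$, its first slope is slightly above $-\gamma\theta_0$, and its other slopes are $\rho_1,\dots,\rho_k$. The limits at point $j\in\{1,\dots,k\}$ are $x_j(\theta^\pm)$, and the final speed is $x_{k+1}(\theta^-)$.

Write $w_j=x_j(\theta_j)$. The traction constraints after the first step say that $\theta_1\ge\dots\ge\theta_k\ge\theta^-$, which implies the lower limits. For $\theta^\pm$ close enough to $\theta_0$, the first step is feasible and all forces are positive. So, up to a constant, $F_\nu$ equals
\[
\sum_{j=1}^k\phi(w_j)=\Phi_k(\theta_k)+\sum_{j<k}\bigl(\Phi_j(\theta_j)-\Phi_j(\theta_{j+1})\bigr).
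\]
The only minimizers are $\theta_j\equiv\theta^-$ and $\theta_j\equiv\theta^+$. The difference of their travel times is continuous and strictly monotone in the level $\Phi_k(\theta^\pm)$, and we take it as the parameter.
\end{proof}

We call $\rho$ a \emph{stalling slope} if $U_\rho(0)<0$, that is, if $\rho>\beta(0,\rho)$.

\begin{thrm}
\label{thm:class}
Let $b$ be independent of the speed.
\begin{itemize}
\item[(a)] Let $\beta$ depend only on $w$. Suppose that its left derivative at some $w_0\in I$ is smaller than its right derivative, and that $\beta(w_0)-\gamma w_0\in S$. Then the vehicle is wild.
\item[(b)] Let $\beta$ depend only on $w$, let $I=(0,\bar w)$, and let $S$ contain a stalling slope. Then the vehicle is tame if and only if $\beta$ is concave.
\item[(c)] Let the bounds be~\eqref{eq:cll}, and suppose that the supremum $\hat w$ of the critical speeds over $S$ is less than $\bar w$. The vehicle is tame if $\hat w$ is sustainable. It is wild if $I=(0,\bar w)$ and $S$ contains a stalling slope, that is, one with $\tan\alpha>\mu-c$.
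\end{itemize}
\end{thrm}
\begin{proof}
The statements on tameness follow from Proposition~\ref{prop:tame}(b). For the others we use Lemma~\ref{lem:arc}, with $\theta_0=w_0$.

(a) Take $k=2$ and $\rho_1=\rho_2$ slightly above $\beta(w_0)-\gamma w_0$, so that $x_2<w_0$ and $x_2,x_3\in I$. As the price moves $w^+$ through $(x_2,w_0)$, the ratio $\phi'(w_0)/|\phi'(x_2)|$ takes every positive value. Choose it strictly between the left and right derivatives of $U_1$ at $w_0$. Then $\Phi_1'(w_0)>0$, while $\Phi_2$ has a positive left derivative and a negative right derivative at $w_0$.

(b) Suppose that $\beta$ is not concave, and let $\rho^\uparrow\in S$ be a stalling slope. Every speed in $I$ is a fixed point of $U_\rho$ for some $\rho\in[-\gamma\bar w,\rho^\uparrow]$. So either (a) applies, or $\beta''>0$ on an open interval. In the second case, pick $w_0$ in that interval. Then $d=\kappa+h\beta'(w_0)\in(0,1)$. The orbit of $w_0$ under $U_{\rho^\uparrow}$ becomes non-positive after a bounded number of steps. Let $w^\circ$ be its last positive element. Excluding finitely many choices of $w_0$, we may assume that $\beta$ is $C^2$ near each positive element of the orbit.

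The arc from $\theta_0=w_0$ has three parts. It stays at $x_1=\dots=x_m=w_0$, with $m$ large. It then follows the orbit down to $x_{k-1}=w^\circ$. Finally, it moves to a speed $x_k\in(0,w^\circ)$, chosen below, and stays there for one more step. All the required slopes lie in $[-\gamma\bar w,\rho^\uparrow]$.

Let $e_j$ and $q_j$ be the first and second derivatives of $\Phi_j$ with respect to $x_j$ along this arc. Then $e_1=\phi'(w_0)$, $q_1=\phi''(w_0)$ and
\[
e_{j+1}=\frac{e_j}{U_j'}+\phi'(x_{j+1}),\qquad q_{j+1}=\frac{q_j}{(U'_j)^2}-\frac{e_jU''_j}{(U'_j)^3}+\phi''(x_{j+1}).
\]
As $\nu\to0$, we have $\phi'(w_0)\to h\gamma$ and $\phi''(w_0)\to0$. Fix $\nu$ so small that $e_1>0$ and $q_2+\bar q<0$, where $\bar q=\phi''(w_0)/(d^{-2}-1)$. On the first part, $e_j>0$ and $q_{j+1}+\bar q\le(q_j+\bar q)/d^2$. Therefore
\[
e_m=\Theta(d^{-m}),\qquad -q_m=\Omega(d^{-2m}).
\]
The second part does not depend on $m$. So, for large $m$, the same estimates hold for $e_j$ and $q_j$ with $m\le j\le k-1$. In particular, $e_j>0$ for all $j<k$.

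Now choose $x_k$ so that $e_k=0$. Since $\phi'(x)=h\gamma-h\nu(2x)^{-3/2}$, this gives $x_k=\Theta(d^{2m/3})$. Hence
\[
\phi''(x_k)=3h\nu(2x_k)^{-5/2}=\Theta(d^{-5m/3})=o(d^{-2m}).
\]
Thus $q_k<0$ for large $m$, and $\Phi_k$ has a peak.

(c) We repeat the construction with $w_0\in(\hat w,\bar w)$. Near this speed, $\beta$ is a multiple of $\tau$ for every slope. Choose the stalling slope with $U_{\rho^\uparrow}(0)$ so close to zero that $w^\circ\le|U_{\rho^\uparrow}(0)|/\sigma$ is below all critical speeds. Then $U_\rho'(w^\circ)=\kappa$ and $U_\rho''(w^\circ)=0$ for every $\rho$. These values do not depend on the choice of $x_k$, and the estimates in (b) are unchanged.
\end{proof}

\begin{rem}
\label{rem:fiat}
The Fiat 500e of~\cite{CLL} has $M=1365$, $P_{\max}=87000$, $\gamma=2.923\cdot10^{-4}$, $c=0.007$, $\mu=0.7$ and $\bar w=868$, in SI units. Take $h=0.2$, $g=9.81$ and $I=(0,\bar w)$. If $|\tan\alpha|<0.69$, then $\hat w\approx63.6$ and
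\[
\rho+\gamma\hat w<5.647<5.652<\beta(\hat w,\rho).
\]
So Theorem~\ref{thm:main}(a) applies on every realistic dry road, for all weights and deadlines. If the range of grades extends beyond $\mu-c=0.693$, the vehicle is wild. By contrast, Theorem~\ref{thm:class}(a) needs no extreme slope. Its corners arise where the traction curves of two gears cross, and it only requires hills steep enough to force a downshift.
\end{rem}

\section{Conclusions}
\label{sec:concl}
For a fixed vehicle, the complexity of speed planning with a deadline is governed by the shape of the Pareto front. If the front is convex on all roads, the lattice structure forces a single-crossing property on the value functions, and this gives global optimization in near-linear time. One non-convex front gives a switch, and hence NP-hardness.

The results concern the discretized model. The upper bounds count operations on real numbers, and we have not analysed bit complexity or run experiments. The hardness is in the weak sense, so it does not exclude methods polynomial in $1/\eps$. Finally, Section~\ref{sec:class} does not classify every curve on every restricted range of speeds and slopes. We do not know whether tameness is decidable in general.

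\appendix
\section{Hardness without minimum speeds}
\label{sec:app}
The reduction of Section~\ref{sec:hard} uses lower limits at interior points, whereas these are zero in~\cite{CLL}. Slopes can take their place.

\begin{prop}
Consider a vehicle shown to be wild in Theorem~\ref{thm:class}(b) or (c). Suppose that $S$ also contains a slope $\rho^\downarrow$ with $B_{\rho^\downarrow}(\bar w)>\bar w$. Then Theorem~\ref{thm:main}(b) remains true when all interior lower limits are replaced by $w_i>0$.
\end{prop}
\begin{proof}
We use the switch of Lemma~\ref{lem:arc} and change the connectors. Let $\omega>0$ be a small rational. After each block, the prescribed speeds decrease in arithmetic progression to $\omega$, under full traction. We call the point where they reach $\omega$ a \emph{summit}. They then increase in arithmetic progression, under full braking, to the initial speed $\theta_0$ of the blocks. The road ends with a zero-force step, as before.

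On $I$, the functions $x-U_{\rho^\uparrow}(x)$ and $B_{\rho^\downarrow}(x)-x$ are bounded below by a positive constant. By the intermediate value theorem, a fixed number of steps with slopes in $[\rho^\downarrow,\rho^\uparrow]$ suffices. At each step we take the least suitable slope in this interval, which is a semi-algebraic function of $s$ and $\omega$. Lemma~\ref{lem:robust} holds for this ideal road with $\xi$ independent of $\omega$, provided that $w$ equals $\omega$ at the summits. Indeed, all other speeds are bounded away from zero.

Take $\omega$ to be a small multiple of $\xi/n$, and $\eps$ a small multiple of $\omega^3/n^2$. Round as in Section~\ref{sec:hard}, but increase $t$ and $e$ by $\Theta(\omega)$. Then delete the interior lower limits. If the instance is solvable, the profile $\tilde w$ built there meets the new bounds, since its error in time is $O(n^2\eps\omega^{-3/2})=O(\omega)$.

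Conversely, let $w$ be feasible, with $T(w)\le\tilde t+\eps$ and $E(w)\le\tilde e+\eps$. At each summit, its speed lies in $(0,\omega+O(n\eps)]$. Apply $w_i\ge U_i^{-1}(w_{i+1})$ backward from the summit, through the climb and the preceding block. Apply $w_{i+1}\ge B_i(w_i)$ forward, up to the first point of the next block. A bounded number of steps is involved, so every deleted limit holds within $O(\omega)$. Now reset the speeds at the summits to $\omega$. This changes $E$ by $O(n\omega)$ and increases $T$ by at most $O(n^2\eps\omega^{-3/2})$. The resulting vector satisfies the hypotheses of Lemma~\ref{lem:robust}, so the instance is solvable.
\end{proof}

For the car of Remark~\ref{rem:fiat}, the range $|\tan\alpha|<0.75$ contains both $\rho^\uparrow$ and $\rho^\downarrow$.

\end{document}
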